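\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\MF}{\mathcal{MF}}
\newcommand{\SM}{\mathcal{SM}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\EXP}{\mathit{EXP}}
\newcommand{\DS}{\mathit{DS}}
\newcommand{\DB}[1]{\mathit{DB}\text{-}#1}
\newcommand{\eq}{\mathit{eq}}
\newcommand{\DD}{\mathbf{D}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\YY}{\mathbf{Y}}
\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}

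\title{The Expressive Power of Minimal Founded Semantics\\
for Disjunctive Datalog: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the expressiveness theorem for
minimal founded semantics: disjunctive datalog queries with negation,
constraints and a ground literal as goal define exactly the generic
$\Sigma_2^P$ properties of finite databases under brave inference, and
exactly the generic $\Pi_2^P$ properties under cautious inference. We apply
Fagin's theorem to a nondeterministic reduction to the tautology problem, and
then test the resulting propositional formula with three rules. The whole
program consists of seven groups of rules, and it neither assumes nor
constructs an order on the domain. The same argument proves the corresponding
theorem for disjunctive stable models. We also show that the cautious result
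requires negative goals, unless $\NP=\coNP$.
\end{abstract}

\section{Introduction}

The semantics of logic programs are often compared through the database
queries that they define. Under stable model semantics \citep{GL88}, normal
datalog programs capture $\NP$ with brave inference and $\coNP$ with cautious
inference \citep{Sch95}. Under its disjunctive extension \citep{GL91,Prz91},
the classes captured are $\Sigma_2^P$ and $\Pi_2^P$ \citep{EGM97}.

\emph{Minimal founded semantics} was proposed by \citet{FGG03}. It selects the
minimal models whose atoms are all derivable when disjunction is read
inclusively, and so gives a meaning to some programs that have no stable
model. The main result of that paper (Theorems 4 and 5) is that this semantics
also captures $\Sigma_2^P$ and $\Pi_2^P$.

The hard part of such a theorem is to write a program for an arbitrary
$\Sigma_2^P$ property. The usual starting point is a second-order sentence
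$\exists\bS^1\forall\bS^2\exists\XX\forall\YY\,\Theta$. The relations $\bS^1$
can be guessed, and $\forall\bS^2$ can be handled by the \emph{saturation}
technique of \citet{EG95}, provided that the rest of the sentence is tested
positively. Rule bodies supply $\exists\XX$, but they do not supply
$\forall\YY$. The closest earlier proofs, which concern stable models, are
those of \citet[Theorem 6.3]{EGM97} and \citet{ZZ17}. They overcome this
obstacle with a successor relation on the domain, which the program has to
generate and verify. The second proof also relies on the normal form of
\citet{Lei89} for successor structures; see \citet{EGG96} for related normal
forms.

\subsection*{Motivating examples}

The proof in \citet{FGG03} avoids the successor relation by expressing the
inner quantifier through negation. Our first example shows that this shortcut
does not work.

\begin{example}\label{ex:fail}
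The sentence $\exists s\,\forall x\,\exists y\,(s(x)\wedge\neg s(y))$ is false
on every nonempty domain. The construction in the proof of Theorem 4 of that
paper, with $\hat s$ standing for the complement of $s$, translates it into
\[
\begin{array}{lll}
s(X)\vee\hat s(X)\leftarrow \qquad &
q(X)\leftarrow s(X),\hat s(Y) \qquad &
g\leftarrow\neg q(X)\\
g\leftarrow s(X),\hat s(X) & s(X)\leftarrow g & \hat s(X)\leftarrow g
\end{array}
\]
and the sentence is claimed to hold if $g$ is false in all minimal founded
models. The set $N$ of all $s$-atoms and all $q$-atoms is a model. A model
containing $g$ contains every atom, and hence properly includes $N$. Thus $g$
is false in all minimal models, although the sentence is false.\footnote{%
Keeping $\neg s$ in the rule for $q$ does not help. The true sentence
$\exists s\forall x\,\neg s(x)$ then gives $q(X)\leftarrow\neg s(X)$, and $g$
together with all $s$-atoms and $\hat s$-atoms is a minimal founded model.}
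\hfill$\Box$
\end{example}

There is, however, a $\coNP$-complete test in which the obstacle does not
arise.

\begin{example}\label{ex:taut}
Store a propositional formula in disjunctive normal form, with three literals
per conjunction, in a relation $t$. For instance, $x\wedge\neg y\wedge z$
becomes $t(x,1,y,0,z,1)$. Consider the program
\[
\begin{array}{l}
v(X,0)\vee v(X,1)\leftarrow\\
g\leftarrow t(X,I,Y,J,Z,H),\ v(X,I),\ v(Y,J),\ v(Z,H)\\
v(X,0)\leftarrow g \qquad\qquad v(X,1)\leftarrow g
\end{array}
\]
An assignment satisfies the formula if \emph{some} conjunction is true, and
this is a single rule body. The atom $g$ belongs to a minimal model exactly
when the formula is a tautology.
\hfill$\Box$
\end{example}

Our proof makes this the only universal test. A $\Sigma_2^P$ property holds
if and only if a certain nondeterministic polynomial time procedure can output
a tautology. We describe the input--output relation of the procedure by
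Fagin's theorem, let the program guess the output, and pass it to the rules of
Example~\ref{ex:taut}. All first-order quantifiers coming from the property
are then evaluated outside the saturation, where negation is harmless.

\subsection*{Contributions}

\begin{itemize}
\item We prove the brave and the cautious expressiveness theorems, for queries
whose goal is a ground literal. The program contains no order, no successor
relation and no iteration over the domain. We use two classical facts, neither
of which concerns logic programs: the reduction of $\Sigma_2^P$ to tautology
testing, and Fagin's theorem for $\NP$. The earlier proofs already rely on the
extension of Fagin's theorem to $\Sigma_2^P$.
\item The same program works for stable models, so the equality of the two
expressive powers is obtained without using the theorem of \citet{EGM97}.
\item We show that cautious minimal founded queries whose goal is an atom lie
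in $\coNP$. Negative goals are therefore necessary, unless $\NP=\coNP$.
\end{itemize}

The two parts of the program are not new. The first is the familiar
translation of existential second-order sentences into rules
\citep{KP91,Sch95}. The second is the saturation encoding of \citet{EG95},
with the formula given as data, as in the meta-interpreter of \citet{EP06}.
The simplification comes from joining them through Lemma~\ref{lem:reduction}.

\subsection*{Organization of the paper}

Section~\ref{sec:prel} fixes the notation for programs, and
Section~\ref{sec:mf} recalls minimal founded semantics.
Section~\ref{sec:power} contains the proofs of the results above, and
Section~\ref{sec:concl} closes with some remarks on their scope.

\section{Preliminaries}\label{sec:prel}

A \emph{program} is a finite set of rules
\[
H_1\vee\dots\vee H_h\leftarrow B_1,\dots,B_i,\neg C_1,\dots,\neg C_j
\]
built from function-free atoms. Rules with $h=0$ are allowed and act as
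constraints. There are no built-in predicates. Variables range over the
\emph{Herbrand universe}, the set of constants of the program (a single
arbitrary constant if there are none), and $\mathit{ground}(P)$ is the set of
ground instances of the rules of $P$.

An \emph{interpretation} is a set $M$ of ground atoms over the predicates and
the Herbrand universe of $P$. It is a \emph{model} of $P$ if it contains a
head atom of each ground rule whose positive body atoms are in $M$ and whose
negated atoms are not. A model is \emph{minimal} if none of its proper subsets
is a model.

\begin{definition}
The \emph{reduct} $\frac{P}{M}$ consists of the rules of $\mathit{ground}(P)$
with no negated atom in $M$, stripped of their negative literals. We call $M$
\emph{stable}, and write $M\in\SM(P)$, if it is a minimal model of
$\frac{P}{M}$.
\hfill$\Box$
\end{definition}

Note that $M$ is a model of $P$ if and only if it is a model of $\frac{P}{M}$.

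\section{Minimal Founded Semantics}\label{sec:mf}

\begin{definition}[\citealp{FGG03}]
Let $S^\omega_{P/M}$ be the least set of atoms which, whenever it includes the
body of a rule of $\frac{P}{M}$, contains \emph{all} the head atoms of that
rule. A model $M$ of $P$ is \emph{founded} if $M\subseteq S^\omega_{P/M}$. We
write $\MF(P)$ for the set of models of $P$ that are both minimal and founded.
\hfill$\Box$
\end{definition}

Since $S^\omega_{P/M}$ is least, each of its atoms occurs in the head of a
rule of $\frac{P}{M}$ whose body is included in $S^\omega_{P/M}$. The next
inclusion is Theorem 1 of \citet{FGG03}; we prove it to keep the paper
self-contained.

\begin{proposition}\label{prop:sm}
$\SM(P)\subseteq\MF(P)$ for every program $P$.
\end{proposition}

\begin{proof}
Let $M$ be stable. A negative literal true in $M$ is true in every subset of
$M$. Hence a model $N\subseteq M$ of $P$ is a model of $\frac{P}{M}$, and
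$N=M$. Next, if the body of a rule of $\frac{P}{M}$ is included in
$M\cap S^\omega_{P/M}$, then some head atom is in $M$ and all are in
$S^\omega_{P/M}$. Thus $M\cap S^\omega_{P/M}$ is a model of $\frac{P}{M}$, so
it equals $M$.
\end{proof}

\section{Expressive Power and Complexity}\label{sec:power}

We identify the countable domain $U$ of constants with $\{0,1,2,\dots\}$. The
predicates of a program $P$ that occur in no rule head form its \emph{database
scheme} $\DS_P$. A \emph{database} $D$ on a scheme assigns a finite relation
over $U$ to each of its predicates, and is coded as a string by listing its
tuples. The program $P_D$ is $P$ with the tuples of $D$ added as facts.

\begin{definition}
A \emph{query} is a pair $Q=\langle P,G\rangle$, where $P$ is a program and
$G$ is a ground literal. The set $\EXP^\exists_{\MF}(Q)$ (resp.\
$\EXP^\forall_{\MF}(Q)$) consists of the databases $D$ on $\DS_P$ such that
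$G$ is true in some (resp.\ every) member of $\MF(P_D)$. Letting $Q$ range
over all queries gives the families $\EXP^\exists_{\MF}[\QQ]$ and
$\EXP^\forall_{\MF}[\QQ]$, the \emph{brave} and the \emph{cautious} expressive
power. The notation for $\SM$ is analogous.
\hfill$\Box$
\end{definition}

A set of databases on a scheme is \emph{$W$-generic} if it is invariant under
the permutations of $U$ that fix $W$ pointwise. For a complexity class
$\mathcal C$, the family $\DB{\mathcal C}$ consists of the sets of databases
that are recognizable in $\mathcal C$ and are $W$-generic for some finite $W$.
Throughout, the program is fixed and the database is the input.

We rely on two classical results. The first combines the quantifier
characterization of $\Sigma_2^P$ with the $\coNP$-completeness of the
tautology problem for \emph{3DNF formulas}, that is, disjunctions of
conjunctions of three (not necessarily distinct) literals.

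\begin{fact}[\citealp{Coo71,Sto77,Wra77}]\label{fact:cook}
For every language $L\in\Sigma_2^P$ there are a polynomial $p$ and a
polynomial time function $F$ from pairs of strings to 3DNF formulas such that
$z\in L$ if and only if $F(z,w)$ is a tautology for some $w$ with
$|w|\le p(|z|)$.
\end{fact}

The second is Fagin's theorem, in its usual Skolem form.

\begin{fact}[\citealp{Fag74}; see also \citealp{KP91}]\label{fact:fagin}
Over a finite vocabulary of relation and constant symbols, every
isomorphism-closed class of finite structures in $\NP$ is the class of finite
models of a sentence
\begin{equation}\label{eq:fagin}
\exists\bS\,\forall\XX\,\exists\YY\,
\bigl(\Theta_1(\XX,\YY)\vee\dots\vee\Theta_m(\XX,\YY)\bigr),
\end{equation}
where $\bS$ is a list of relation variables and each $\Theta_i$ is a
conjunction of literals, equality being allowed.
\end{fact}

We begin with the test of Example~\ref{ex:taut}, using tuples as propositional
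variables. Let $k\ge1$, let $A\supseteq\{0,1\}$ be a finite set of constants,
and put $\Lambda=A^k\times\{0,1\}$. We read $(\mathbf a,1)$ as the variable
$\mathbf a$ and $(\mathbf a,0)$ as its negation. A \emph{formula over $A^k$}
is a set $T\subseteq\Lambda^3$, read as a 3DNF formula and stored as the set
$t[T]$ of atoms $t(\ell_1,\ell_2,\ell_3)$ with $(\ell_1,\ell_2,\ell_3)\in T$.
An \emph{assignment} is a set $V\subseteq\Lambda$ containing exactly one of
$(\mathbf a,0)$ and $(\mathbf a,1)$ for each $\mathbf a$. Thus $T$ is a
tautology if and only if $T\cap V^3\neq\emptyset$ for every assignment $V$.
Let $K$ be the program
\[
\begin{array}{lll}
r_1: & v(\ZZ,0)\vee v(\ZZ,1)\leftarrow\\
r_2: & g\leftarrow t(\LL_1,\LL_2,\LL_3),\ v(\LL_1),\ v(\LL_2),\ v(\LL_3)\\
r_3: & v(\ZZ,b)\leftarrow g & (b\in\{0,1\})
\end{array}
\]
where $\ZZ$ is a list of $k$ distinct variables and the $\LL_j$ are disjoint
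lists of $k+1$ distinct variables. Put
$C=\{g\}\cup\{v(\ell)\mid\ell\in\Lambda\}$.

\begin{lemma}\label{lem:test}
Let $T$ be a formula over $A^k$, and ground $K$ over $A$. Then $T$ is a
tautology if and only if there is no proper subset $C'$ of $C$ such that
$t[T]\cup C'$ is a model of $K$.
\end{lemma}

\begin{proof}
If an assignment $V$ falsifies $T$, take $C'=\{v(\ell)\mid\ell\in V\}$: it
satisfies $r_1$, and no body of $r_2$ or $r_3$ is true. Conversely, let $T$ be
a tautology and let $t[T]\cup C'$ be a model with $C'\subseteq C$. By $r_1$,
the set $C'$ contains $v(\ell)$ for all $\ell$ in some assignment. Then
$g\in C'$ by $r_2$, and $C'=C$ by $r_3$.
\end{proof}

This already settles the complexity of model checking
\citep[Theorem 3]{FGG03}.

\begin{theorem}\label{thm:check}
For every fixed program $P$, deciding whether $M\in\MF(P_D)$, given $D$ and
$M$, is in $\coNP$. For some fixed $P$ it is $\coNP$-complete.
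\end{theorem}

\begin{proof}
The program $\mathit{ground}(P_D)$ has polynomial size, so we can test in
polynomial time whether $M$ is a founded model. If $M$ is not minimal, a
smaller model certifies this. For hardness, take $P=K$ with $k=1$, let $D$
store a formula $T$, and let $M=t[T]\cup C$. By Lemma~\ref{lem:test}, the
model $M$ is minimal if and only if $T$ is a tautology. As $K$ has no
negation, a minimal model is stable, and hence minimal founded.
\end{proof}

We now come to the key step, which makes no reference to programs. Given a
database $D$ and a finite set $W$ of constants, let $\A_D$ be the structure
whose universe $A$ consists of $W$ and the constants of $D$, whose relations
are those of $D$, and in which each element of $W$ names itself.

\begin{lemma}\label{lem:reduction}
Let $\DD\in\DB{\Sigma_2^P}$ have scheme $\DS$. There are a finite set
$W\supseteq\{0,1\}$, an integer $k\ge1$ and an isomorphism-closed class
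$\EE\in\NP$ of finite structures over $\DS\cup W\cup\{t\}$, with $t$ of arity
$3(k+1)$, such that for every database $D$ on $\DS$:
\begin{enumerate}
\item[(i)] if $(\A_D,T)\in\EE$, then $T$ is a formula over $A^k$;
\item[(ii)] $D\in\DD$ if and only if $(\A_D,T)\in\EE$ for some tautology $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $W=\{0,\dots,c\}$, with $c\ge1$, such that $\DD$ is $W$-generic. Let
$p$ and $F$ be given by Fact~\ref{fact:cook} for the language of codes of
members of $\DD$. A \emph{numbering} of an $n$-element structure $\B$ over
$\DS\cup W$ is a bijection $\pi$ from its universe onto $\{0,\dots,n-1\}$ that
sends the element named $j$ to $j$, for each $j\in W$. It turns the relations
of $\B$ into a database, whose code $z_\pi$ has length polynomial in $n$. A
structure with a numbering has $n\ge2$, so we can fix $k$ such that
$F(z_\pi,w)$ has at most $n^k$ variables whenever $|w|\le p(|z_\pi|)$.

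Put $(\B,T)$ in $\EE$ if, for some numbering $\pi$ and some $w$ with
$|w|\le p(|z_\pi|)$, the relation $T$ is obtained from $F(z_\pi,w)$ by an
injective renaming of its variables as $k$-tuples of elements of $\B$, the
signs being the elements named $0$ and $1$. This condition is invariant under
isomorphism, and it is tested in $\NP$ by guessing $\pi$, $w$ and the
renaming. Property (i) holds by definition.

For (ii), note that $\A_D$ has numberings, and that each numbering $\pi$
extends to a permutation of $U$ fixing $W$ pointwise. By genericity,
$D\in\DD$ if and only if $z_\pi$ codes a member of $\DD$, that is, if and only
if $F(z_\pi,w)$ is a tautology for some $w$ with $|w|\le p(|z_\pi|)$. An
injective renaming exists by the choice of $k$, and it does not affect being a
tautology.
\end{proof}

\begin{theorem}\label{thm:brave}
$\EXP^\exists_{\MF}[\QQ]=\DB{\Sigma_2^P}$.
\end{theorem}

\begin{proof}
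For a query $Q=\langle P,G\rangle$, the set $\EXP^\exists_{\MF}(Q)$ is generic
with respect to the constants of $P$ and $G$. It is in $\Sigma_2^P$, since we
can guess an interpretation in which $G$ is true and apply the $\coNP$ test of
Theorem~\ref{thm:check}.

Conversely, let $\DD\in\DB{\Sigma_2^P}$ have scheme $\DS$. Take $W$, $k$ and
$\EE$ from Lemma~\ref{lem:reduction}, and a sentence (\ref{eq:fagin}) defining
$\EE$. Adding unsatisfiable disjuncts if necessary, we may assume that it
mentions every symbol of $\DS\cup W$. Call the predicates in $\bS\cup\{t\}$
\emph{guessed}. Let $P$ consist of $K$ and the rules
\[
\begin{array}{lll}
r_4: & \eq(Z,Z)\leftarrow\\
r_5: & s(\ZZ_s)\vee\hat s(\ZZ_s)\leftarrow & (s\text{ guessed})\\
r_6: & q(\XX)\leftarrow\Theta_i^*(\XX,\YY) \qquad & (1\le i\le m)\\
r_7: & \leftarrow\neg q(\XX)
\end{array}
\]
Here $g$, $v$, $\eq$, $q$ and the $\hat s$ are new predicates, and $\ZZ_s$ is
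a list of distinct variables. The body $\Theta_i^*$ is $\Theta_i$ with $\eq$
in place of equality, and with $\neg\hat s(\mathbf u)$ in place of each
positive literal $s(\mathbf u)$ whose predicate is guessed. Thus all positive
body atoms of $r_6$ have their predicate in $\DS\cup\{\eq\}$.

We have $\DS_P=\DS$, and the Herbrand universe of $P_D$ is the universe $A$ of
$\A_D$. By the \emph{facts} of $P_D$ we mean the atoms of $D$ and the
instances of $r_4$. The following two claims, together with
Proposition~\ref{prop:sm}, show that
$\DD=\EXP^\exists_{\MF}(\langle P,g\rangle)$.

\medskip\noindent
\emph{(a) If $D\in\DD$, then $P_D$ has a stable model containing $g$.}
Choose a tautology $T$ with $(\A_D,T)\in\EE$, and relations $\bS$ witnessing
(\ref{eq:fagin}). Let $M$ consist of the facts, all $q$-atoms, the set $C$,
and, for each guessed $s$ and each tuple $\mathbf u$, the atom $s(\mathbf u)$
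if $\mathbf u$ is in the chosen relation and $\hat s(\mathbf u)$ otherwise.
Then $M$ satisfies $r_7$ and contains a head atom of every other ground rule,
so it is a model.

Let $N\subseteq M$ be a model of $\frac{P_D}{M}$. It contains the facts and,
by $r_5$, the same $s$-atoms and $\hat s$-atoms as $M$. For each $\mathbf x$
some $\Theta_i(\mathbf x,\mathbf y)$ is true. The corresponding instance of
$r_6$ survives in the reduct with a body made of facts, so
$q(\mathbf x)\in N$. Finally, $t[T]\cup(N\cap C)$ is a model of $K$, so
$C\subseteq N$ by Lemma~\ref{lem:test}. Hence $N=M$, and $M$ is stable.

\medskip\noindent
\emph{(b) If $g\in M\in\MF(P_D)$, then $D\in\DD$.}
Interpret each guessed $s$ as $\{\mathbf u\mid s(\mathbf u)\in M\}$, and call
$T$ the interpretation of $t$. The only atoms of $S^\omega_{P_D/M}$ with
predicate in $\DS\cup\{\eq\}$ are the facts, since no other rule has such an
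atom in its head. As $M$ is a founded model, its atoms with these predicates
are also exactly the facts.

Fix $\mathbf x$. By $r_7$ and foundedness, $q(\mathbf x)\in S^\omega_{P_D/M}$.
So there is a body $\Theta_i^*(\mathbf x,\mathbf y)$ whose positive atoms are
facts and whose negated atoms are not in $M$. By $r_5$, if
$\hat s(\mathbf u)\notin M$ then $s(\mathbf u)\in M$. Therefore
$\Theta_i(\mathbf x,\mathbf y)$ is true. Thus (\ref{eq:fagin}) holds,
$(\A_D,T)\in\EE$, and $T$ is a formula over $A^k$.

Suppose that $T$ is not a tautology. Replace the $g$-atom and the $v$-atoms of
$M$ by the set $C'$ given by Lemma~\ref{lem:test}. The result satisfies $K$.
It also satisfies the rest of $P_D$, which mentions neither $g$ nor $v$. Since
$C\subseteq M$ by $r_3$, it is a proper subset of $M$, contradicting
minimality. So $T$ is a tautology, and $D\in\DD$ by
Lemma~\ref{lem:reduction}(ii).
\end{proof}

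\begin{theorem}\label{thm:cautious}
$\EXP^\forall_{\MF}[\QQ]=\DB{\Pi_2^P}$.
\end{theorem}

\begin{proof}
If $G$ and $G'$ are complementary literals, then
$\EXP^\forall_{\MF}(\langle P,G'\rangle)$ is the complement of
$\EXP^\exists_{\MF}(\langle P,G\rangle)$. Complementation preserves genericity
and exchanges $\Sigma_2^P$ with $\Pi_2^P$, so Theorem~\ref{thm:brave} applies.
\end{proof}

\begin{corollary}\label{cor:stable}
$\EXP^\exists_{\SM}[\QQ]=\EXP^\exists_{\MF}[\QQ]$ and
$\EXP^\forall_{\SM}[\QQ]=\EXP^\forall_{\MF}[\QQ]$.
\end{corollary}

\begin{proof}
Stability is also tested in $\coNP$, by asking for a smaller model of the
reduct, so brave stable queries are in $\DB{\Sigma_2^P}$. Claims (a) and (b)
and Proposition~\ref{prop:sm} give
$\DD=\EXP^\exists_{\SM}(\langle P,g\rangle)$ for the program constructed
above. The cautious case follows by complementation.
\end{proof}

Theorem~\ref{thm:cautious} uses the goal $\neg g$, as do \citet{FGG03}. Under
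stable model semantics one could add the rule $g'\leftarrow\neg g$ and ask for
the atom $g'$. No such device is likely to exist here. The reason is the same
as in the well-known observation that an atom true in all minimal models is
true in all models.

\begin{proposition}\label{prop:atom}
If $G$ is a ground atom, then
$\EXP^\forall_{\MF}(\langle P,G\rangle)\in\DB{\coNP}$.
\end{proposition}

\begin{proof}
Let $M$ be a founded model of $P_D$ and let $N\subseteq M$ be a minimal model.
Then $\frac{P_D}{M}\subseteq\frac{P_D}{N}$, so
$N\subseteq M\subseteq S^\omega_{P_D/M}\subseteq S^\omega_{P_D/N}$, and $N$ is
minimal founded. Hence some minimal founded model omits $G$ if and only if
some founded model omits $G$. The latter condition is in $\NP$.
\end{proof}

Strings can be coded as databases equipped with a successor relation. So if
atomic goals sufficed in Theorem~\ref{thm:cautious}, we would have
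$\Pi_2^P=\coNP$, and therefore $\NP=\coNP$.

\section{Conclusion}\label{sec:concl}

The proof gives each of the two conditions in minimal founded semantics one
task. Foundedness certifies that the guessed formula is an output of the
reduction, and minimality certifies that it is a tautology. The numbering of
the domain is guessed by the machine recognizing $\EE$, so an order is needed
only inside the proof of Fagin's theorem.

The construction is meant to determine the class of definable queries and is
not a practical encoding. In particular, the arities of its predicates depend
on the running time of the reduction, so it does not replace the direct
translations of second-order sentences when arities matter, as they do in
\citet{ZZ17}. It also uses constraints and negation of derived predicates,
and we have not considered fragments that forbid them.

\end{document}
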